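# On Universal Consistency of Redescending M-kernel Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A redescending M-kernel smoother climbs from one noisy observation to a local mode of a density estimate, and it can stop on any shoulder of the error density. We determine when it is nevertheless consistent for all unimodal error densities that are bounded and continuous at the mode. The scale is assumed to shrink, and the score function to be even and unimodal with regular tails.

The score function must never vanish and must have rapidly varying tails, and the scale must satisfy an explicit lower bound. These conditions are also sufficient, and they give consistency at jumps and corners higher than the range of the errors. Score functions with bounded support or power tails fail for every shrinking scale, even a data-driven one. For vector-valued observations no radial score function of the kind considered succeeds. For each there is a smooth density with convex level sets on which the estimator is inconsistent for every shrinking scale that depends symmetrically on the data.

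**Keywords:** redescending M-estimation, M-kernel smoothing, universal consistency, mean shift, unimodality, rapid variation

**AMS Subject classification:** 62G07, 62G20, 62G35

## 1 Introduction

Suppose that a signal or an image $m$ is to be recovered from observations $Y_i=m(x_i)+\varepsilon_i$, where the errors are independent with common density $f$. To estimate $m$ at $x$, Chu et al. (1998) give kernel weights $k_i$ to the $N$ observations in a window around $x$ and form

$$H(y)=\frac1g\sum_i k_i\,L\Big(\frac{y-Y_i}{g}\Big), \tag{1}$$

with a score function $L$ and a scale $g=g_n\to0$. They start at the observation $Y_{i_0}$ whose design point is closest to $x$ and climb $H$ to a local maximum. This choice of starting point is the reason why edges and corners survive. With equal weights, the same procedure underlies mean shift clustering (Comaniciu and Meer (2002)).

Hillebrand and Müller (2006) observed that the starting point makes consistency depend on the shape of $f$. They proved consistency when $f$ is smooth and $f'$ vanishes inside the support only at the mode. They proved inconsistency for certain unimodal densities with saddle points, when $L$ has bounded support and the bandwidths satisfy conditions that include $Ng^5\to0$. Hillebrand and Müller (2007) extended the positive result to corners of images. They also treated a fixed scale, for densities that are strictly monotone on each side of the mode and symmetric near it.

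The theory of mean shift has the same restriction. Arias-Castro, Mason and Pelletier (2016) and Arias-Castro and Qiao (2022) consider smooth densities and starting points whose gradient line ends at a mode. Starting points behind a saddle point or on a flat piece are not covered. The difficulty caused by shoulders is also known in mode testing (Cheng and Hall (1999)). For the global maximum of $H$ the question is different; see Freedman and Diaconis (1982) and Mizera (1994).

A user chooses $L$ and $g$ but cannot check whether $f$ has a shoulder. We therefore ask, as Stone (1977) did for local averages, which choices are consistent for *every* unimodal $f$. Two conditions decide this. Call $L$ *rapidly decreasing* if

$$L>0\quad\text{and}\quad L(\lambda v)/L(v)\to0\ \ (v\to\infty)\quad\text{for every }\lambda>1 .$$

For $b>0$, consider the condition

$$\frac{N\,g\,L(b/g)^2}{\log(1/g)}\to\infty. \tag{$S_b$}$$

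Under the assumptions of Section 2, Theorems 1 and 3 give the following necessary and sufficient conditions for a deterministic shrinking scale.

| Error densities | Condition | Gaussian $L$ | $L\propto(1+v^2)^{-1}$ | Bounded support |
|---|---|---|---|---|
| all unimodal | $L$ rapidly decreasing, $(S_b)$ for all $b$ | $g^2\log N\to\infty$ | never | never |
| symmetric unimodal | $(S_b)$ for all $b$ | $g^2\log N\to\infty$ | $Ng^5/\log(1/g)\to\infty$ | never |
| unimodal without flat pieces | $L$ rapidly decreasing, $(S_b)$ for some $b$ | $\liminf g^2\log N>0$ | never | never |

Thus saddle points do not by themselves cause inconsistency. The Gaussian score with a slowly shrinking scale passes all saddle points and flat pieces, and needs no smoothness of $f$. The scores of Tukey, Hampel and Andrews, which have bounded support, cannot achieve this with any shrinking scale.

The condition on $L$ differs from the classical one of Ibragimov (1956), by which convolution with $L$ preserves unimodality exactly when $L$ is log-concave. Tukey's score is log-concave and fails. A score with tails $\exp(-|v|^{1/2})$ is not log-concave and succeeds.

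For vector-valued observations, such as colour images, the answer is negative. Theorem 5 shows that no radial score function satisfying our assumptions is consistent for all smooth densities with convex level sets and a unique mode. This holds for every shrinking scale that is a symmetric function of the observations. It is known that Gaussian smoothing can create modes in the plane (Damon (1995)) and can destroy convexity of level sets (Ishige and Salani (2008)). Those results concern the expectation of $H$. Theorem 5 must also cover, simultaneously, all scales at which $H$ is dominated by sampling noise.

Section 2 gives the assumptions. Consistency is proved in Section 3 for smooth regions and in Section 4 for jumps and corners. Section 5 shows that the conditions are necessary. Section 6 treats data-driven scales and rates, and Section 7 treats vector-valued observations.

## 2 Assumptions and definition of $m_n(x)$

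The design points may lie in a space of any dimension. The *window* consists of the $N=N_n$ indices with $k_i>0$. Put $\Delta_i:=m(x_i)-m(x_{i_0})$. The letters $c,C$ denote positive constants that may change from line to line.

**$\mathcal C1$** $N\to\infty$, $\sum_i k_i=1$, $k_i\le C/N$ and $k_{i_0}\ge c/N$.

**$\mathcal C2$** $L\ge0$ is even, nonincreasing on $[0,\infty)$, has a Lipschitz derivative, and $\int L=1$. It is of one of three types: it has bounded support; it is rapidly decreasing; or it has a *power tail*, meaning that $L(\lambda v)/L(v)\to\lambda^{-\alpha}$ for all $\lambda>0$ and some $\alpha>0$.

**$\mathcal C3$** $g=g_n\to0$. The scale is deterministic unless it is written $\hat g$.

**$\mathcal C4$** $|\Delta_i|\le\delta_n$ throughout the window, where $\delta_n\to0$.

Assumption $\mathcal C1$ holds for equal weights and for the usual compactly supported kernel weights on a regular grid. It implies $1\le N\sum k_i^2\le C$. The trichotomy in $\mathcal C2$ excludes only positive functions for which some ratio $L(\lambda v)/L(v)$, $\lambda>1$, has no limit. For a power tail, the convergence is uniform in $\lambda\ge\lambda_0>0$ (Bingham, Goldie and Teugels (1987), Chapter 1). Assumption $\mathcal C4$ holds if $m$ is continuous at $x$ and the window shrinks. It is relaxed in Section 4.

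We consider three classes of error densities.

**$\mathcal U$** $f$ is bounded, nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$ and continuous at $0$. If the maximum is attained on an interval, then $0$ is its midpoint.

**$\mathcal U_{\rm sym}$** $f\in\mathcal U$ and $f$ is even.

**$\mathcal U_{\rm str}$** $f\in\mathcal U$ and $f$ is not constant on any open interval on which it is positive.

The estimator $m_n(x)$ is a zero of $H'$ such that $H$ is nondecreasing along the segment from $Y_{i_0}$ to $m_n(x)$. Such a point exists because $H(Y_{i_0})>0$ and $H$ vanishes at infinity. The nearest local maximum in the ascending direction is one choice, and our results hold for every measurable choice.

We call $m_n(x)$ *consistent on a class* if $m_n(x)-m(x_{i_0})\to0$ in probability for every $f$ in the class and every $m$ satisfying $\mathcal C4$. By translation equivariance we assume $m(x_{i_0})=0$. All counterexamples have $m\equiv0$.

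Write $L_g:=g^{-1}L(\cdot/g)$ and $F_g:=f*L_g$, so that $EH(y)=\sum_i k_iF_g(y-\Delta_i)$.

## 3 Consistency of $m_n(x)$ in a smooth region

**Theorem 1** *Under $\mathcal C1$–$\mathcal C4$, the estimator $m_n(x)$ is consistent*

*(a) on $\mathcal U$, if $L$ is rapidly decreasing and $(S_b)$ holds for all $b>0$;*

*(b) on $\mathcal U_{\rm sym}$, if $(S_b)$ holds for all $b>0$;*

*(c) on $\mathcal U_{\rm str}$, if $L$ is rapidly decreasing and $(S_b)$ holds for some $b>0$.*

The proof needs a standard bound for the stochastic error. In view of Section 7, we state it for observations in $\mathbb R^p$.

**Lemma 1** *Let the $Y_i\in\mathbb R^p$ be independent with densities bounded by $C$. Let $M_\tau:\mathbb R^p\to\mathbb R$ be functions indexed by a box $T$ of fixed dimension, with*

$$\|M_\tau\|_\infty+\|M_\tau\|_1\le C,\qquad \|M_\tau-M_{\tau'}\|_\infty\le C|\tau-\tau'| .$$

*Put $Z(\tau):=(N/g^p)^{1/2}\sum_i k_i\{M_\tau(Y_i/g)-EM_\tau(Y_i/g)\}$.*

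*(a) If $Ng^p\ge1$, then on boxes of bounded diameter the processes $Z$ are tight in the supremum norm, and each moment of $\sup|Z|$ is bounded. The bounds do not depend on the position of the box.*

*(b) If $Ng^p\ge\log(1/g)$ and $T$ has diameter at most $Cg^{-2}$, then $\sup_T|Z|=O_P(\sqrt{\log(1/g)})$.*

**Proof.** The summands of $Z(\tau)-Z(\tau')$ are bounded by $C|\tau-\tau'|(Ng^p)^{-1/2}$. Their variances add up to at most

$$C\|M_\tau-M_{\tau'}\|_2^2\le C|\tau-\tau'| .$$

Bernstein's inequality gives $E|Z(\tau)-Z(\tau')|^k\le C_k|\tau-\tau'|^{k/2}$ for $|\tau-\tau'|\le1$, and likewise $E|Z(\tau)|^k\le C_k$. By Kolmogorov's chaining argument, the oscillation of $Z$ on a cube of side $s\le1$ has $k$th moment at most $C_ks^{k/2}$ for large $k$. This yields (a).

For (b), cover $T$ by cubes of side $g$. Their number is bounded by a fixed power of $1/g$. Taking $k$ large shows that all oscillations are at most $1$ with probability tending to one. At one point of each cube, Bernstein's inequality gives $P(|Z(\tau)|>A\sqrt{\log(1/g)})\le2g^{cA}$ for $A\ge1$. A union bound with large $A$ finishes the proof. □

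Take $M_\tau(u)=L(|\tau-u|)$, and then its partial derivatives. These are Lipschitz, and they are integrable when $L(|\cdot|)$ is, because $L$ is monotone. If $Ng^p\ge\log(1/g)$, we obtain

$$\sup_{|y|\le1/g}\big\{|H-EH|+g\,|\nabla H-E\nabla H|\big\}(y)=O_P\Big(\sqrt{\frac{\log(1/g)}{Ng^p}}\Big). \tag{2}$$

For $p=1$, condition $(S_b)$ makes the right-hand side $o_P(L(b/g))$.

Now let $f$ be any density of bounded variation on $\mathbb R$, with Jordan decomposition $df=\mu^+-\mu^-$. Integration by parts gives

$$gF_g'(y)=\int L\Big(\frac{y-u}{g}\Big)\mu^+(du)-\int L\Big(\frac{y-u}{g}\Big)\mu^-(du). \tag{3}$$

Let $r_\pm(y)$ be the distance from $y$ to the support of $\mu^\pm$. The next result says that the direction of ascent is decided by the nearest place where $f$ changes, however small the change is. For Gaussian $L$, the deterministic part of this principle is familiar from the small-time behaviour of the heat equation (Varadhan (1967)).

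**Proposition 1** *Let $L$ be rapidly decreasing, and let $I$ be a compact set on which $r_-<r_+$. If $(S_b)$ holds for some $b>\max_I r_-$, then $P(H'<0\text{ on }I)\to1$. The same holds with the signs exchanged.*

**Proof.** Choose $t>0$ with $r_-+4t\le\min(r_+,b)$ on $I$. The function

$$y\mapsto\mu^-\{u:|u-y|<r_-(y)+t\}$$

is positive and lower semicontinuous, so it is at least some $\kappa>0$ on $I$. For $y\in I$ and $|\Delta|\le t$, formula (3) gives

$$gF_g'(y-\Delta)\le-\kappa L\Big(\frac{r_-(y)+2t}{g}\Big)+\mu^+(\mathbb R)\,L\Big(\frac{r_-(y)+3t}{g}\Big). \tag{4}$$

The ratio of the two arguments of $L$ is at least $1+t/b$. Hence the second term is negligible against the first, uniformly on $I$. For large $n$ it follows that $gEH'\le-\frac\kappa2L(b/g)$ on $I$. Now apply (2). □

**Proof of Theorem 1.** Let $[-A_1,A_2]$ be a compact interval in the support of $f$, and let $0<\epsilon<\min(A_1,A_2)$. Suppose that $H'<0$ on $I:=[\epsilon,A_2]$ and $H'>0$ on $[-A_1,-\epsilon]$. Then every ascent starting in $[-A_1,A_2]$ ends in $(-\epsilon,\epsilon)$. The interval can be chosen to contain $Y_{i_0}=\varepsilon_{i_0}$ with probability arbitrarily close to one. By reflection it therefore suffices to prove $P(H'<0\text{ on }I)\to1$.

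(a) Let $y>0$. If the modal interval has endpoints $\pm a$ with $a>0$, then

$$r_-(y)\le|y-a|<y+a\le r_+(y).$$

If the mode is unique, continuity at $0$ gives $\mu^-((0,y))>0$, so $r_-(y)<y\le r_+(y)$. In both cases Proposition 1 applies.

(c) Here $r_-=0<r_+$ on $I$, so Proposition 1 applies with any $b>0$.

(b) Condition $(S_b)$ excludes bounded support, and rapidly decreasing $L$ is covered by (a). Let $L$ have a power tail. As in Wintner's (1938) theorem on symmetric unimodal laws, symmetry turns (3) into

$$gF_g'(y)=-\int_{(0,\infty)}\Big\{L\Big(\frac{y-u}g\Big)-L\Big(\frac{y+u}g\Big)\Big\}\mu^-(du),$$

with a nonnegative integrand for $y>0$. Choose $0<u_1<u_2$ with $\mu^-([u_1,u_2])>0$, and put $t=\min(\epsilon/2,u_1)$. For $y\in[\epsilon/2,A_2+1]$ and $u\in[u_1,u_2]$, the integrand is at least

$$L((y+u-t)/g)-L((y+u)/g)\ge cL(1/g).$$

So $gEH'\le-cL(1/g)$ on $I$ for large $n$. The claim follows from (2) and $(S_1)$. □

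Proposition 1 does not require unimodality, so it also settles the corresponding clustering problem. Let $f$ be a continuous density with finitely many monotone pieces. Its *peaks* and *valleys* are the points where it turns from rising to falling and from falling to rising. If a turn takes place along a flat piece, we use the midpoint of that piece.

**Corollary 1** *For such $f$, let $\pi(y)$ be the peak that is not separated from $y$ by a valley. Under the conditions of Theorem 1(a), $m_n(x)-\pi(\varepsilon_{i_0})\to0$ in probability.*

**Proof.** The equation $r_+=r_-$ holds exactly at the finitely many peaks and valleys. Elsewhere $r_-(y)<r_+(y)$ if $y>\pi(y)$, and $r_+(y)<r_-(y)$ if $y<\pi(y)$. Apply Proposition 1 on a large compact interval with small neighbourhoods of the peaks and valleys removed. □

## 4 Consistency of $m_n(x)$ at jumps and corners

A score function that never vanishes gives weight to the observations beyond a jump. We show that this does no harm under the separation condition of Hillebrand and Müller (2006). Replace $\mathcal C4$ by the following assumption.

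**$\mathcal C4'$** The support of $f$ is an interval $[a_1,a_2]$ with $a_2-a_1<d$. Every index in the window satisfies $|\Delta_i|\le\delta_n\to0$ or $|\Delta_i|\ge d$. The indices of the first kind have total weight at least $\lambda_0>0$.

The constant $\lambda_0$ may be small and the other levels are unrestricted. So $\mathcal C4'$ covers sharp corners and points where several regions meet.

**Theorem 2** *Parts (a) and (c) of Theorem 1 remain true with $\mathcal C4'$ in place of $\mathcal C4$.*

**Proof.** Take $I=[\epsilon,a_2]$. In the proof of Proposition 1, require also $3t\le d-(a_2-a_1)$. Let $y\in I$. Since $a_2$ lies in the support of $\mu^-$, we have $r_-(y)\le a_2-y$.

If $\Delta_i\ge d$, the support of $\mu^+$ shifted by $\Delta_i$ is at distance at least $a_1+d-y\ge r_-(y)+3t$ from $y$. If $\Delta_i\le-d$, it is at distance at least $r_+(y)$. In both cases $gF_g'(y-\Delta_i)$ is at most the second term in (4). Therefore

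$$gEH'(y)\le-\lambda_0\kappa L\Big(\frac{r_-(y)+2t}g\Big)+\mu^+(\mathbb R)L\Big(\frac{r_-(y)+3t}g\Big).$$

The rest of the proof is unchanged. □

## 5 Inconsistency of $m_n(x)$ when the conditions fail

**Theorem 3** *Under $\mathcal C1$–$\mathcal C3$, the conditions in each part of Theorem 1 are necessary. If they fail, there is a counterexample of class $C^\infty$ with a unique mode. In part (c) it can be chosen positive, with $f'$ vanishing only at the mode and at one other point.*

Throughout this section $m\equiv0$. If $H'(y_1)>0$ and $Y_{i_0}>y_1$, then $m_n(x)>y_1$. So it is enough to find points $y_1>0$, bounded away from zero, at which $H'$ is positive.

To find them, we add to $f$ a small oscillation that is visible to $H$ but cannot be detected when its position is unknown. The comparison of distributions is the usual one from minimax lower bounds in the supremum norm (see Tsybakov (2009), Chapter 2).

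**Lemma 2** *There is a constant $c_1=c_1(L)>0$ with the following property. Let $f$ be a Lipschitz density that equals $c_0>0$ on an interval $J$. Suppose that along a subsequence*

$$F_g'\ge-c_1\sqrt{\frac{c_0\log(1/g)}{Ng^3}}\quad\text{on }J. \tag{5}$$

*Then $P(H'>0\text{ somewhere in }J)\to1$ along this subsequence.*

**Proof.** Let $\chi\ge0$ be smooth with support in $[0,1]$, and normalize it so that $\psi:=-\chi'$ satisfies $\int\psi^2=1$. Choose $M\ge 1$ such that $\int\psi\,(\psi*L_s)\ge1/2$ for $s\le1/M$. Put

$$W:=M\max(g,N^{-1/2}),\qquad\beta^2:=\frac{c_0\log(1/W)}{2NW}.$$

Both $W$ and $\beta$ tend to zero. Place $R\asymp1/W$ disjoint intervals $[y_j,y_j+W]$ in $J$. With $\psi_j(y):=\psi((y-y_j)/W)$, define

$$T_j:=\int H'(y)\,\chi\Big(\frac{y-y_j}W\Big)dy=\frac1W\sum_ik_i\,(\psi_j*L_g)(Y_i).$$

If $T_j>0$, then $H'$ is positive somewhere in $J$.

We first show that $ET_j\ge-\beta/4$ for large $n$. If $g\ge N^{-1/2}$, then $W=Mg$, and this follows from (5) when $c_1$ is small in terms of $M$ and $\chi$. If $g<N^{-1/2}$, then $|ET_j|\le CW=o(\beta)$, because $f$ is Lipschitz.

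Let $P_j$ be the law of the $N$ observations under the density $f+\beta\psi_j$. Then

$$E_jT_j=ET_j+\beta\int\psi\,(\psi*L_{g/W})\ge\frac\beta4,\qquad\operatorname{var}_jT_j\le\frac C{NW}=o(\beta^2).$$

So $P_j(T_j>0)\to1$ uniformly in $j$. The event $\{\max_jT_j>0\}$ therefore has probability tending to one under $\bar P:=R^{-1}\sum_jP_j$.

The $\psi_j$ have disjoint supports and integral zero. Hence

$$E\Big(\frac{d\bar P}{dP}-1\Big)^2=\frac{(1+\beta^2W/c_0)^N-1}R\le\frac{W^{-1/2}}R\to0 .$$

Thus the event has probability tending to one under $P$ as well. □

Power tails fail for a different reason: a large distant rise of $f$ can outweigh a small nearby fall. Suppose that $f\in\mathcal U$ is smooth and constant near $y=1$. By (3) and the uniform convergence noted in Section 2,

$$\frac{gF_g'(y)}{L(1/g)}\to\int|y-u|^{-\alpha}f'(u)\,du\qquad(g\to0),$$

uniformly for $y$ near $1$. So $F_g'>0$ on a fixed neighbourhood of $1$ for all small $g$, provided that

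$$\int|1-u|^{-\alpha}f'(u)\,du>0. \tag{6}$$

**Lemma 3** *There is a compactly supported $C^\infty$ density $f_0\in\mathcal U$ with a unique mode that is constant and positive on $[1/4,5]$. If $L$ has a power tail, $f_0$ can be chosen to satisfy (6).*

**Proof.** Let $a$ be smooth, even, compactly supported, nonincreasing on $[0,\infty)$ and equal to $1$ on $[-3,3]$. Let $a_1\ge0$ be smooth and unimodal, with support in $[-1/4,1/4]$ and unique maximum at $0$. Take $f_0(y)\propto a(y-2)+\eta a_1(y)$. The first summand contributes

$$\int_3^\infty\{(t-1)^{-\alpha}-(t+1)^{-\alpha}\}\,|a'(t)|\,dt>0$$

to the integral in (6). So (6) holds for small $\eta>0$. □

**Proof of Theorem 3.** (b) Suppose that $NgL(b/g)^2\le C_0\log(1/g)$ along a subsequence. For small $c_0$, choose a smooth, compactly supported $f\in\mathcal U_{\rm sym}$ with a unique mode and $f\le2c_0$, such that $f=c_0$ on an interval of length $2b+1$ in $(0,\infty)$. Let $J$ be the middle part of this interval, of length $1$. On $J$, formula (3) gives

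$$|F_g'|\le\frac{4c_0}g\,L(b/g)\le4c_0\sqrt{\frac{C_0\log(1/g)}{Ng^3}} .$$

This implies (5) if $16c_0C_0\le c_1^2$. The starting point lies to the right of $J$ with fixed positive probability, so Lemma 2 gives inconsistency.

(c) Suppose that the conditions of Theorem 1(c) fail. Call a density *admissible* if it lies in $\mathcal U$, has bounded derivatives of all orders, and is constant and positive near $1$. If $L$ has a power tail, we require (6) as well. Let $G_n$ be the event that $H'>0$ somewhere in $[1/2,3/2]$. We claim that

$$\limsup_n P(G_n)=1\quad\text{for every admissible density.} \tag{7}$$

For bounded support or a power tail, $F_g'\ge0$ near $1$ for small $g$, and Lemma 2 applies. For rapidly decreasing $L$, choose $b<1/2$ such that the density is constant on $[1-3b,1+3b]$. On $[1-b,1+b]$ we then have

$$|gF_g'|\le CL(2b/g)=o(L(b/g)).$$

Since $(S_b)$ fails, (5) holds along a subsequence. This proves (7).

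It remains to shrink the flat piece to a point. Let $q_j\in\mathcal U$ be positive with bounded derivatives of all orders, and let $q_j'$ vanish exactly on $\{0\}\cup[1-2^{-j},1+2^{-j}]$. Starting from Lemma 3, put

$$f_j:=(1-\eta_j)f_{j-1}+\eta_jq_j .$$

We choose $\eta_j>0$ and indices $n_j$ recursively. First take $\eta_j$ so small that $f_j$ is admissible and

$$\eta_j(1+\|q_j\|_{C^j})\le2^{-j},\qquad \eta_jN_{n_l}\le2^{-j}\quad(l<j).$$

Then use (7) to choose $n_j>n_{j-1}$ such that $P(G_{n_j})\ge1-1/j$ under $f_j$.

The limit $f$ of the $f_j$ is a $C^\infty$ mixture of $f_0,q_1,q_2,\dots$ with positive coefficients. It is positive, and $f'$ vanishes only at $0$ and $1$. Moreover $N_{n_j}\|f-f_j\|_1\le2^{1-j}$. Hence $P(G_{n_j})\to1$ under $f$, and

$$\limsup_n P(m_n(x)>1/2)\ge P(\varepsilon_{i_0}>3/2)>0 .$$

(a) The class $\mathcal U$ contains both other classes, so this follows from (b) and (c). □

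## 6 Data-driven scales and rates of convergence

Choosing the scale from the data does not enlarge the set of usable score functions, but it does improve the rates. Call $f\in\mathcal U$ *regular* if it has three bounded continuous derivatives, $f''(0)<0$, and $f'(y)\ne0$ whenever $y\ne0$ and $f(y)>0$. The optimal rate for estimating the mode of such a density from $N$ observations is $N^{-2/7}$ (Romano (1988)).

**Theorem 4** *Assume $\mathcal C1$, $\mathcal C2$ and $\mathcal C4$.*

*(a) Let $L$ not be rapidly decreasing. For $m\equiv0$ and the density $f_0$ of Lemma 3, $m_n(x)$ is inconsistent for every random scale $\hat g$ that tends to zero in probability.*

*(b) Let $L$ be rapidly decreasing. There is a data-driven scale $\hat g\to0$ for which $m_n(x)$ is consistent on $\mathcal U$ and has error $O_P(N^{-2/7}+\delta_n)$ for every regular $f$.*

*(c) A deterministic scale $g\to0$ that gives consistency on $\mathcal U_{\rm str}$ satisfies $g=N^{-o(1)}$. For $m\equiv0$ and regular $f$ with $f'''(0)\ne0$, the ratio $m_n(x)/g^2$ then converges in probability to a nonzero constant.*

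**Proof.** (a) By Section 5, there is an interval $J\subset[1/2,3/2]$ on which $F_g'\ge0$ for all small $g$. Let $\chi\ge0$ be smooth, nonzero and supported in $J$. Put $\psi=-\chi'$ and $T(g):=\int H'\chi$, where $H$ has scale $g$. Then $ET(g)\ge0$ for small $g$.

With $D_n(u):=\sum_ik_i\{1(Y_i\le u)-P(Y_i\le u)\}$, we have

$$T(g)-ET(g)=-\int D_n\,(\psi'*L_g),\qquad E\|D_n\|_2^2\le C/N .$$

Since $\|\psi'*L_g-\psi'\|_2\to0$ as $g\to0$, the Cauchy–Schwarz inequality gives

$$\sqrt N\,T(\hat g)\ge\sqrt N\sum_{i\ne i_0}k_i\{\psi(Y_i)-E\psi(Y_i)\}+o_P(1).$$

The first term on the right is independent of $Y_{i_0}$. Its variance is bounded away from zero, and it satisfies the central limit theorem. Therefore

$$\liminf P(m_n(x)>1/2)\ge\liminf P(T(\hat g)>0,\ Y_{i_0}>3/2)\ge\tfrac12P(\varepsilon_{i_0}>3/2)>0.$$

(b) Let $g^*\to0$ so slowly that $Ng^*L((g^*)^{-2})^2/\log(1/g^*)\to\infty$. This scale satisfies every $(S_b)$. Compute $H$ and an estimate $\tilde m$ with $g=N^{-1/7}$, and put $s=1/\log N$. *Accept* this scale if

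$$|\tilde m-Y_{i_0}|\le\log N\quad\text{and}\quad H(\tilde m)-\max\{H(\tilde m-s),H(\tilde m+s)\}\ge s^3 .$$

Otherwise use $g^*$.

Let $f\in\mathcal U$ and $\epsilon>0$. For large $n$ and all $y\ge\epsilon$, monotonicity of $f$ gives

$$EH(y)-EH(y-s)\le\|f\|_\infty\int_{\epsilon/2}^\infty L_g=o(s^3).$$

Here we used that a rapidly decreasing $L$ is $O(v^{-k})$ for every $k$. The same bound holds for $EH(y)-EH(y+s)$ when $y\le-\epsilon$. By (2), the probability of accepting with $|\tilde m|\ge\epsilon$ tends to zero. Theorem 1(a) now gives consistency on $\mathcal U$.

For regular $f$ we have $EH'=f'+O(\delta_n+g^2)$ uniformly. By (2), the stochastic error of $H'$ is $O_P(N^{-2/7}\sqrt{\log N})$ on compact sets. The first paragraph of the proof of Theorem 1 shows that $\tilde m\to0$. Since $H'(\tilde m)=0$ and $f''(0)<0$, with probability tending to one

$$c|\tilde m|\le\delta_n+g^2+|H'-EH'|(\tilde m). \tag{8}$$

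If $\delta_n\ge N^{-2/7}\log N$, this gives $\tilde m=O_P(\delta_n)$. Otherwise it gives $\tilde m=o_P(g)$. On $[-g,g]$, Lemma 1(a) bounds the last term of (8) by $O_P((Ng^3)^{-1/2})=O_P(N^{-2/7})$. So $\tilde m$ has the stated rate.

Finally, $(EH)''\le-c$ near $0$ and $(EH)'(\tilde m)=o_P(s)$. So $EH$ drops by at least $cs^2$ from $\tilde m$ to $\tilde m\pm s$, with probability tending to one. By (2), the scale is accepted with probability tending to one.

(c) By Theorem 3, $L$ is rapidly decreasing and some $(S_b)$ holds. Hence $Ng^k\to\infty$ for every $k$, and the stochastic error of $H'$ is $o_P(g^2)$ on compact sets. With $\mu_2=\int v^2L(v)\,dv$,

$$0=H'(m_n(x))=f'(m_n(x))+\tfrac12\mu_2g^2f'''(0)+o_P(g^2).$$

Thus $m_n(x)/g^2\to-\mu_2f'''(0)/(2f''(0))$ in probability. □

## 7 Inconsistency of $m_n(x)$ for vector-valued observations

Let now $Y_i\in\mathbb R^p$ with $p\ge2$. We keep $\mathcal C1$ and $\mathcal C2$, with the normalization $\int_{\mathbb R^p}L(|z|)\,dz=1$. Put

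$$L_g(z)=g^{-p}L(|z|/g),\qquad H_g(y)=\sum_ik_iL_g(y-Y_i),\qquad F_g=f*L_g .$$

An *ascent estimator* is any measurable point $m_n(x)$ in the connected component of $\{H_g\ge H_g(Y_{i_0})\}$ that contains $Y_{i_0}$. Limits of gradient flows are examples. So are limits of the mean shift iteration when $L(\sqrt{\cdot}\,)$ is convex, because each step maximizes a concave minorant of $H_g$ that is exact at the current point.

Call a scale $\hat g$ *symmetric* if it is a function of the observations in the window that is invariant under their permutations. This includes deterministic scales and the usual cross-validation and plug-in rules for a sample.

**Theorem 5** *For every $p\ge2$ and every $L$ as above, there are a constant $c>0$ and a compactly supported $C^\infty$ density $f$, with convex upper level sets and a unique maximum at $0$, such that the following holds. For $m\equiv0$, every symmetric scale $\hat g$ tending to zero in probability, and every ascent estimator,*

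$$\liminf_{n\to\infty}P(|m_n(x)|\ge c)\ge c .$$

The density will be flat on an ellipsoid, except for a small peak near one end. At larger scales the expectation of $H_g$ has a false maximum near the centre. At smaller scales sampling noise surrounds a positive fraction of the starting points by lower values of $H_g$. The following lemma ensures that the two ranges of scales leave no gap. Put $D(g):=g^{-p}L(0.8/g)$. This is bounded, because $L$ is monotone and $L(|\cdot|)$ is integrable.

**Lemma 4** *There are a norm $\|\cdot\|\le|\cdot|$ and a compactly supported $C^\infty$ density $f$, with convex upper level sets and a unique maximum at a point $z^*$ with $\|z^*\|=0.9$, that have the following property. Put $B=\{|z|\le0.1\}$ and $S=\{\|z\|=0.7\}$. For all small $\gamma$ and all $g\in[\gamma,1.05\gamma]$,*

$$\min_BF_g-\max_SF_g\ge cD(\gamma),\qquad\sup_{|y|\le0.15}|\nabla F_g(y)|\le CD(\gamma). \tag{9}$$

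**Proof.** Let $a$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[1.01,\infty)$. Let $a_1\ge0$ be smooth and radially nonincreasing, with a unique maximum at the origin and support of radius $0.05$. Take $z^*$ on the first axis and

$$f(z)\propto a(\|z\|)+\eta\,a_1(z-z^*).$$

The upper level sets are balls for $\|\cdot\|$ or for $|\cdot|$, so they are convex. We ignore the normalizing constant.

*Bounded support.* Take the Euclidean norm. For small $g$, the function $F_g$ is constant on $\{|y|\le0.7\}$, and $D(\gamma)=0$.

*Power tail.* Take the Euclidean norm. Uniformly on $\{|y|\le0.7\}$,

$$\frac{\nabla F_g(y)}{D(g)}\to0.8^\alpha\int|y-u|^{-\alpha}\nabla f(u)\,du .$$

Let $\eta=0$. Pairing $u$ with $-u$ shows that the limit has a negative inner product with $y$ for $y\ne0$. So $(F_g-F_g(0))/D(g)$ converges to a strictly decreasing function of $|y|$. The resulting gap between $B$ and $S$ persists for small $\eta>0$. Since $D(g)\asymp D(\gamma)$, this gives (9).

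*Rapid decrease.* Take $\|z\|^2=z_1^2/100+z_2^2+\dots+z_p^2$ and $\eta=1$. For $y\in S$, move the last $p-1$ coordinates radially outwards. The surface $\{\|z\|=1.01\}$ is reached within distance $(1.01^2-0.7^2)^{1/2}<0.73$. By convexity, $f$ vanishes on a half-ball of radius $0.07$ that lies within distance $0.8$ of $y$. The peak is at distance more than $1.9$ from $S$. Therefore

$$\max_SF_g\le1-cD(g)+Cg^{-p}L(1.9/g).$$

For large $v$ we have $L(2v)\le2^{-p-1}L(v)$. Summing over dyadic shells gives

$$\min_BF_g\ge1-\int_{|u|>0.9}L_g\ge1-Cg^{-p}L(0.9/g).$$

Both terms containing $C$ are $o(D(g))$, and $D(g)\ge cD(\gamma)$. This proves the first inequality in (9). For $|y|\le0.15$, the gradient of $f$ vanishes within distance $0.85$ of $y$. So $|\nabla F_g(y)|\le Cg^{-p}L(0.85/g)\le CD(\gamma)$, since $0.85/1.05>0.8$. □

**Proof of Theorem 5.** We use the density of Lemma 4. A translation then moves $z^*$ to the origin. Call the start *trapped at scale $g$* if $Y_{i_0}\in B$ and its component of $\{H_g\ge H_g(Y_{i_0})\}$ does not meet $S$. In that case $|m_n(x)-z^*|\ge0.2$.

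Choose constants $\bar g_n\to0$ with $P(\hat g\le\bar g_n)\to1$. Consider the grid points $\gamma=1.05^{-j}\le\bar g_n$, and write $\rho=N\gamma^p$. Call $\gamma$ *tiny* if $\gamma<N^{-5}$. Among the other grid points, call $\gamma$ a *drift scale* if $\gamma D(\gamma)\sqrt\rho\ge1$, and a *noise scale* otherwise.

Fix $R$ so large that $L(R/1.05)\le L(0)/2$ and

$$\int L(|u|)\{L(|u|/t)-L(|u-v|/t)\}\,du\ge c\qquad\text{for }|v|=R,\ 1\le t\le1.05. \tag{10}$$

The function $\bar L(u):=L((|u|-R)_+/1.05)$ is bounded, integrable and $O(|u|^{-p})$. For $|v|\le R\gamma$ and $g\in[\gamma,1.05\gamma]$, observation $i$ contributes at most $C\bar L((Y_i-y)/\gamma)$ to $Ng^pH_g(y+v)$. Define

$$\Gamma_\gamma:=\frac1{\sqrt{1+\rho}}\ \min_{\gamma\le g\le1.05\gamma}\ \min_{|v|=R\gamma}Ng^p\{H_g(Y_{i_0})-H_g(Y_{i_0}+v)\},$$

$$\Phi_\gamma:=1(Y_{i_0}\in B)\,\min\{1,(\Gamma_\gamma)_+\}.$$

For small $\gamma$, if $\Phi_\gamma>0$ then the start is trapped at all scales in $[\gamma,1.05\gamma]$. By $\mathcal C1$, observation $i_0$ contributes at least a constant $c>0$ to the expression being minimized.

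*Step 1: tiny scales.* With probability tending to one, no other observation lies within $N^{-2}$ of $Y_{i_0}$. The other observations then contribute at most $CN\cdot N^{-3p}\to0$, simultaneously for all tiny $\gamma$. So every such $\Gamma_\gamma$ is positive.

*Step 2: drift scales.* Here $\rho\ge1$ for large $n$. Apply Lemma 1(a), with $\gamma$ in place of $g$, to $M_{(v,t)}(u)=L(|v-u|/t)$, $1\le t\le1.05$. This family is Lipschitz in $t$ as well as in $v$. Indeed, a nonnegative function with a Lipschitz derivative satisfies $L'^2\le CL$, so $r|L'(r)|\le Cr^{1-p/2}\le C$ for $r\ge1$.

Cover $\{|v|\le7/\gamma\}$ by $O(\gamma^{-p})$ unit cubes and use moments of order $p+1$. Since $D(\gamma)\sqrt\rho\ge1/\gamma$, we obtain for each fixed $c'>0$

$$P\Big(\sup_{|y|\le7,\ \gamma\le g\le1.05\gamma}|H_g-F_g|(y)>c'D(\gamma)\Big)\le C\gamma .$$

The sum of these bounds over the grid is $O(\bar g_n)$. By (9), with probability tending to one, $\min_BH_g>\max_SH_g$ for all drift scales $\gamma$ and all $g\in[\gamma,1.05\gamma]$. Every start in $B$ is then trapped.

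*Step 3: one noise scale.* We show that $E\Phi_\gamma\ge c_2>0$ for all noise scales and large $n$. It suffices to bound $\liminf E\Phi_\gamma$ away from zero along any sequence with $N\to\infty$ and $\gamma\to0$ on which $\rho$ is bounded or tends to infinity. By Fatou's lemma we may condition on $Y_{i_0}=y\in B$.

Let $\rho$ be bounded. For fixed $R'$, the event that no other observation lies within $R'\gamma$ of $y$ has probability bounded away from zero. Given this event, $\sum_{i\ne i_0}\bar L((Y_i-y)/\gamma)$ has expectation at most $C\rho\int_{|u|>R'}\bar L$. For large $R'$, Markov's inequality gives $\Gamma_\gamma\ge c$ with conditional probability at least $1/2$.

Let $\rho\to\infty$, and pass to a subsequence on which $N\sum k_i^2\to\kappa$. Consider the process

$$(v,t)\mapsto(1+\rho)^{-1/2}N(t\gamma)^pH_{t\gamma}(y+\gamma v),\qquad|v|\le R,\ 1\le t\le1.05 .$$

The contribution of $i_0$ tends to zero. By (9), the mean varies in $v$ by at most $C\gamma D(\gamma)\sqrt\rho\le C_1$. By Lindeberg's theorem and Lemma 1(a), the centred process converges weakly to a continuous Gaussian process $\zeta$ with covariance

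$$\kappa f(y)\int L(|v-u|/t)\,L(|v'-u|/t')\,du .$$

By (10), every difference $\zeta(0,t)-\zeta(v,t)$ with $|v|=R$ has covariance at least $c$ with $\zeta(0,1)$. Regress these differences on $\zeta(0,1)$. The residual process is bounded and independent of $\zeta(0,1)$, which can be arbitrarily large. So with positive probability all differences exceed $C_1+2$. The portmanteau theorem gives $\liminf P(\Gamma_\gamma\ge1\mid Y_{i_0}=y)>0$.

*Step 4: all noise scales together.* Let $\Phi_\gamma^{(j)}$ be the value of $\Phi_\gamma$ after $Y_{i_0}$ and $Y_j$ are exchanged, and put $\bar\Phi_\gamma=N^{-1}\sum_j\Phi_\gamma^{(j)}$. Then $E\bar\Phi_\gamma\ge c_2$.

Replace one observation $Y_l$ by an independent copy $Y_l'$. The term $j=l$ changes by at most $1$. Any other term changes by at most

$$C(1+\rho)^{-1/2}\{\bar L((Y_l-Y_j)/\gamma)+\bar L((Y_l'-Y_j)/\gamma)\}.$$

Moreover $E\{\sum_{j\ne l}\bar L((Y_l-Y_j)/\gamma)\}^2\le C(\rho+\rho^2)$. So the mean square change of $\bar\Phi_\gamma$ is at most $C(1+\rho)/N^2$. The Efron–Stein inequality bounds the variance by half the sum over $l$ of these mean square changes (see Boucheron, Lugosi and Massart (2013)). Hence

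$$\operatorname{var}\bar\Phi_\gamma\le C(N^{-1}+\gamma^p).$$

The sum over all noise scales is $O(N^{-1}\log N+\bar g_n^{\,p})$. By Chebyshev's inequality, $\bar\Phi_\gamma\ge c_2/2$ for all of them, with probability tending to one.

*Step 5: the selected scale.* Let $\hat\gamma$ be the power of $1.05$ with $\hat g\in[\hat\gamma,1.05\hat\gamma)$, and let $A$ be the event that $\hat\gamma$ is a noise scale. Both are invariant under permutations of the observations. Therefore

$$P(\text{trapped at }\hat g,\ A)\ge E[\Phi_{\hat\gamma}1_A]=E[\bar\Phi_{\hat\gamma}1_A]\ge\tfrac{c_2}2P(A)-o(1).$$

By Steps 1 and 2, the same invariance and the law of large numbers,

$$P(\text{trapped at }\hat g,\ A^c)\ge P(Y_{i_0}\in B,\ A^c)-o(1)=P(A^c)\int_Bf-o(1).$$

Adding the two bounds proves the theorem. □

The density in Theorem 5 has convex level sets and a flat piece. The last two results describe what remains of Theorem 1(c) when flat pieces are excluded. It survives for smooth densities with convex level sets. It fails if the density is only required to decrease strictly along rays.

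**Proposition 2** *Let $L$ be rapidly decreasing, and assume $\mathcal C3$, $\mathcal C4$ and $(S_b)$ for some $b$. Let $f$ be a $C^1$ density on $\mathbb R^p$ with integrable gradient, convex upper level sets and a unique maximum at $0$. Suppose that $f$ is not constant on any nonempty open subset of $\{f>0\}$. Then every ascent estimator that is a critical point of $H_g$ is consistent.*

**Proof.** As in Theorem 4(c), $Ng^k\to\infty$ for all $k$. So $H_g\to f$ in probability, uniformly on compact sets. For small $t>0$ the set $\{f\ge t\}$ is compact, being closed and convex with interior points and finite volume. Outside an event of vanishing probability, a start in $\{f\ge2t\}$ gives an estimate in $\{f\ge t\}$. It remains to exclude critical points in $I=\{f\ge t,\ |y|\ge\epsilon\}$.

Choose $r\in(0,\epsilon)$ such that $f(z)>f(u)$ whenever $|z|\le r$ and $|u|\ge\epsilon/2$. Convexity of the level sets gives $\langle\nabla f(u),z-u\rangle\ge0$ for such $z$ and $u$. Hence $\langle\nabla f(u),u\rangle\le-r|\nabla f(u)|$, and

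$$\langle\nabla f(u),y\rangle\le-\tfrac r2|\nabla f(u)|\qquad\text{for }y\in I,\ |u-y|\le r/2 .$$

Put $s=\min(b,r/4)$. The integral of $|\nabla f|$ over the ball of radius $s/2$ around $y$ is bounded away from zero for $y\in I$. Once $\delta_n\le s/2$ and $g$ is small,

$$g^p\langle E\nabla H_g(y),y\rangle\le-cL(s/g)+CL(3s/(2g))\le-\tfrac c2L(b/g).$$

By (2) and $(S_b)$, the stochastic error of $g^p\nabla H_g$ is $o_P(L(b/g))$ on $I$. □

**Proposition 3** *The density*

$$f(z)\propto\exp\Big\{-\big(|z|^4-3|z|^2+3\big)\Big(\frac{z_1^2}{20}+z_2^2+\dots+z_p^2\Big)\Big\}$$

*is analytic, even and strictly decreasing along every ray from $0$. Let $m\equiv0$, $\int|z|^2L(|z|)\,dz<\infty$, $g\to0$ and $Ng^{p+6}/\log(1/g)\to\infty$. These conditions on $L$ and $g$ hold in the setting of Proposition 2. Then, with probability bounded away from zero for large $n$, the gradient ascent flow of $H_g$ started at $Y_{i_0}$ never enters $\{|y|<1\}$.*

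**Proof.** Let $r=|z|$, and let $\theta$ be the angle between $z$ and the first axis. Then $f\propto e^{-Q(r)\omega(\theta)}$ with

$$Q(r)=1+(r^2-1)^3,\qquad\omega(\theta)=(1+19\sin^2\theta)/20 .$$

The function $Q$ is strictly increasing, with $Q'(1)=Q''(1)=0$ and $Q'''(1)=48$. On the unit sphere we therefore have $\partial_rf=0$ and $\partial_r\Delta f=\partial_r^3f-2\Delta_{\rm sph}f$. Here $\Delta$ is the Laplacian and $\Delta_{\rm sph}$ is its spherical part. At $\theta=0$ this gives

$$\partial_r\Delta f=\frac{76(p-1)-48}{20}\,f>0 .$$

The inequality persists on a cap $\{r=1,\ \theta\le\theta_0\}$ with $0<\theta_0<\pi/2$.

With $\mu_2=\int z_1^2L(|z|)\,dz$, Taylor's formula and (2) give

$$\nabla H_g=\nabla f+\tfrac12\mu_2g^2\nabla\Delta f+o_P(g^2),$$

uniformly on compact sets. Consider the region $V=\{1\le r\le2,\ \theta\le\theta_0\}$. With probability tending to one, $\partial_rH_g>0$ on its inner face. On the outer face $\partial_rf<0$, and on the lateral face $\partial_\theta f<0$, and $H_g$ inherits both inequalities. So $\nabla H_g$ points strictly into $V$ on every face, and the flow cannot leave $V$. The start lies in $V$ with fixed positive probability. □
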